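# Sharp Bounds on the Generalization Capability Attainable by Active Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a function is learned from noisy values, the accuracy depends on where the values are taken. Choosing these points is called *active learning* or *experimental design*. Ogawa and Sugiyama [12, Theorem 12] considered an $N$-dimensional model whose reproducing kernel has constant diagonal $\kappa$. They proved that $M$ samples with white noise of variance $\sigma^2$ give a generalization error of at least $\sigma^2N^2/(\kappa M)$, with equality exactly when the sampled kernel functions form a tight frame. Such sample points need not exist, and the theorem then leaves the attainable error undetermined.

Earlier work bounds the relative excess over the ideal error in two ways. One is *rounding* an optimal weighted design. It gives $O(M^{-2})$ for a fixed model, with a constant depending on the model [14], [13, Chapter 12]. The other is *greedy removal* or *volume sampling*, which gives $(N-1)/(M-N+1)$ for every model [5, 1, 11, 10]. This bound cannot be improved for unrestricted models [11], and it is the best uniform bound known to us for the models of [12]. If arbitrary weights are allowed, tight frames with $N^2$ points exist, and this number is optimal [3, 2]. Weights are of no help here, because all samples have the same noise level.

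In this paper, we show that the worst-case excess in the setting of [12] has the order
$$\min\{N/M,\ N^3/M^2\}$$
for all $M\ge2N$, and we find the sharp constant on each side of the transition at $M\asymp N^2$. The sample size that guarantees a small excess $\varepsilon$ is therefore of order $\min\{N/\varepsilon,\ N^{3/2}/\sqrt\varepsilon\}$, in place of $N/\varepsilon$. The upper bound is a special case of an inequality that does not require a constant diagonal.

## 2 Formulation of the problem

Let $H$ be a complex reproducing kernel Hilbert space of dimension $N\ge2$ on a set $D$, and put $\psi_x=K(\cdot,x)$. We assume that $\{\psi_x:x\in D\}$ is compact. We write $uu^*$ for the operator $f\mapsto\langle f,u\rangle u$, and $\|\cdot\|_2$ for the Schmidt norm.

For points $x_1,\dots,x_M$, which may be repeated, let $Af=(f(x_m))_m$. We observe $y=Af+\epsilon$ with noise correlation $\sigma^2I_M$. Among linear operators $X$ with $XA=I$, the least value of $\mathrm E\|Xy-f\|^2$ is
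$$J_0=\sigma^2\,\mathrm{tr}\,(A^*A)^{-1},\qquad A^*A=\sum_{m=1}^M\psi_{x_m}\psi_{x_m}^*$$
[12, Corollary 11]. The trace of the inverse of a singular operator is read as $+\infty$. Let $J_M$ be the minimum of $J_0$ over all choices of $M$ points.

A *weighted design* consists of finitely many points $z_i$ and positive weights $w_i$ with sum one. It is *optimal* if $G=\sum_iw_i\psi_{z_i}\psi_{z_i}^*$ minimizes $\mathrm{tr}\,G^{-1}$. An optimal design exists by compactness. For such a design put
$$J^*=\frac{\sigma^2}{M}\,\mathrm{tr}\,G^{-1},\qquad \Delta_M(H)=\frac{J_M}{J^*}-1\ge0 .$$

**Definition 1 (Balanced model)** *The model $H$ is* balanced *if $K(x,x)=\kappa>0$ for all $x$ and some weighted design has $G=(\kappa/N)I$.*

**Lemma 2** *If $K(x,x)=\kappa>0$ for all $x$, the following are equivalent.*

(i) *$H$ is balanced.*

(ii) *$J^*=\sigma^2N^2/(\kappa M)$.*

(iii) *The norm of $H$ is the $L^2$ norm of a measure on $D$.*

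**Proof.** Every weighted design has $\mathrm{tr}\,G=\kappa$. Hence $\mathrm{tr}\,G^{-1}\ge N^2/\kappa$, with equality exactly for $G=(\kappa/N)I$. This proves (i)$\Leftrightarrow$(ii). Condition (iii) says that $\int\psi_x\psi_x^*\,d\mu=I$. Such a measure has mass $N/\kappa$, so it exists exactly when $(\kappa/N)I$ lies in the compact convex hull of the $\psi_x\psi_x^*$. (Q.E.D.)

Thus for a balanced model, $J^*$ is the value found in [12]. A model with constant diagonal that is not balanced misses that value by a fixed factor for all $M$. Let $\Delta(N,M)$ be the supremum of $\Delta_M(H)$ over all balanced models of dimension $N$.

**Theorem 3 (Attainable generalization error)**

(a) *For all $M>N$,*
$$\Delta(N,M)\le\frac{N}{M-N}\,\min\Bigl\{1,\ \frac{(N+2)^2}{4M}\Bigr\}.$$

(b) *There is an absolute constant $c>0$ such that, for all $M\ge2N$,*
$$\Delta(N,M)\ge c\,\min\{N/M,\ N^3/M^2\}.$$

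(c) *If $N\to\infty$ and $M/N^2\to\infty$, then*
$$\Delta(N,M)=(1+o(1))\frac{N^3}{4M^2}.$$

(d) *If $N\to\infty$, $M/N^2\to0$ and $(M-N)/\sqrt{N\log N}\to\infty$, then*
$$\Delta(N,M)=(1+o(1))\frac{N}{M-N}.$$

Part (a) is proved in Section 3, and the other parts in Section 4.

## 3 Design of nearly optimal sample points

### 3.1 Upper bound for an arbitrary model

Let $d\le N^2$ be the dimension of the real span of the operators $\psi_x\psi_x^*$. Fix an optimal weighted design and put
$$\Lambda=\max_i\,\langle G^{-1}\psi_{z_i},\psi_{z_i}\rangle .$$
The weighted mean of these numbers is $N$, so $\Lambda\ge N$. For a balanced model, $\Lambda=N$.

**Theorem 4** *For every model $H$ and every $M\ge2\Lambda$,*
$$\Delta_M(H)\le\frac{\Lambda\,(\sqrt d+2)^2}{4M(M-\Lambda)} .$$

We first normalize the problem and then establish two lemmas.

The derivative of $\mathrm{tr}\,G^{-1}$ with respect to $w_i$ is $-\|G^{-1}\psi_{z_i}\|^2$. By optimality it does not depend on $i$, and averaging gives $\|G^{-1}\psi_{z_i}\|^2=\mathrm{tr}\,G^{-1}$. The operators $\psi_{z_i}\psi_{z_i}^*$ therefore lie in an affine space of dimension $d-1$. By Carathéodory's theorem, we may keep at most $d$ of the points without changing $G$. Put
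$$v_i=(MG)^{-1/2}\psi_{z_i},\qquad T=G^{-1}/\mathrm{tr}\,G^{-1},\qquad \ell=\Lambda/M .$$
Then
$$\sum_iMw_i\,v_iv_i^*=I,\qquad\|v_i\|^2\le\ell,\qquad \mathrm{tr}\,T=1,\qquad\langle Tv_i,v_i\rangle=\frac1M. \tag{1}$$

For a multiset $S$ of indices, let $B_S=\sum_{j\in S}v_jv_j^*$ and $\rho(S)=\mathrm{tr}(TB_S^{-1})$. Sampling at $S$ gives $J_0=J^*\rho(S)$. Let $\rho$ be the minimum of $\rho(S)$ over $|S|=M$, so that $1\le1+\Delta_M(H)\le\rho$.

The first lemma changes the size of a design. Its first part is the removal argument of [5, 1].

**Lemma 5** *Let $M\ge N$, let $B_S$ be invertible, and put $k=|S|$.*

(i) *If $k\ge M$, then $\rho(S)\ge\dfrac{M-N+1}{k-N+1}\,\rho$.*

(ii) *If $k\le M$, then $\rho(S)\ge\rho+\dfrac{(M-k)\rho^2}{M+\mathrm{tr}\,B_S^{-1}}$.*

**Proof.** Put $R=B_S^{-1}$. Removing $v_j$ increases $\rho(S)$ by
$$\frac{\langle RTRv_j,v_j\rangle}{1-\langle Rv_j,v_j\rangle}$$
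whenever the denominator is positive. Over $j\in S$, the numerators and denominators are nonnegative, with sums $\rho(S)$ and $k-N$. If $k>N$, some removal therefore multiplies $\rho(S)$ by at most $(k-N+1)/(k-N)$. Iteration gives (i).

Adding $v_i$ decreases $\rho(S)$ by $\langle RTRv_i,v_i\rangle/(1+\langle Rv_i,v_i\rangle)$. With the weights $Mw_i$, the numerators sum to $\mathrm{tr}(TR^2)\ge\rho(S)^2$, and the denominators sum to $M+\mathrm{tr}\,R$. Some addition therefore gains at least $\rho(S)^2/(M+\mathrm{tr}\,R)$. During $M-k$ additions, $\mathrm{tr}\,R$ decreases and $\rho(S)$ stays at least $\rho$. This gives (ii). (Q.E.D.)

For the multiplicities $\lceil kw_i\rceil$ with $k\to\infty$, we have $|S|\rho(S)\to M$. Hence (i) recovers the known bound
$$\Delta_M(H)\le\frac{N-1}{M-N+1}. \tag{2}$$

The second lemma concerns independent sampling tilted by a determinant, a form of proportional volume sampling [11]. This distribution, Eq.(3) and the matrix $\Gamma$ in the proof appear in [6]. We also need the correlation bound (5).

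**Lemma 6** *Let $(v_j)$ be a finite list in $H$. Let $p_j\in(0,1]$, with $p_j<1$ for at most $d$ indices, and let $Y=\sum_jp_jv_jv_j^*$ be invertible. Then*
$$\nu(S)=\frac{\det B_S}{\det Y}\prod_{j\in S}p_j\prod_{j\notin S}(1-p_j)$$
*is a probability distribution on subsets of the list, and under it*
$$\mathrm E\,B_S^{-1}\le Y^{-1}, \tag{3}$$
$$\mathrm E|S|=\sum_jp_j+\sum_jp_j(1-p_j)\langle Y^{-1}v_j,v_j\rangle,\qquad \mathrm{Var}\,|S|\le\frac d4, \tag{4}$$
$$\mathrm E\bigl[(M-|S|)_+\,\mathrm{tr}\,B_S^{-1}\bigr]\le\bigl(\mathrm E(M-|S|)_++1\bigr)\,\mathrm{tr}\,Y^{-1}. \tag{5}$$

**Proof.** The function $\det\sum_jt_jv_jv_j^*$ is affine in each $t_j$, so $\nu$ has mass one. Let $U$ be the isometry $f\mapsto(\sqrt{p_j}\langle Y^{-1/2}f,v_j\rangle)_j$. Put $\Pi=UU^*$ and
$$\Gamma=\mathrm{diag}(p_j)+\mathrm{diag}(\sqrt{1-p_j})\;\Pi\;\mathrm{diag}(\sqrt{1-p_j}),$$
so that $0\le\Gamma\le I$. For $z>0$ and $c_j=1-p_j+p_jz$, the same affinity gives
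$$\mathrm E\,z^{|S|}=\Bigl(\prod_jc_j\Bigr)\det\bigl(U^*\mathrm{diag}(z/c_j)U\bigr)=\det\bigl(I+(z-1)\Gamma\bigr).$$
The last step uses $z/c_j=1+(z-1)(1-p_j)/c_j$ and Sylvester's determinant identity. Thus $|S|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $\Gamma$. Each index with $p_j=1$ contributes an eigenvalue $1$, so at most $d$ eigenvalues differ from $1$. This proves Eq.(4).

For a unit vector $e$, apply the same construction to the projections of the $v_j$ onto $e^\perp$. Call the results $\nu_e$, $\Pi_e$ and $\Gamma_e$. By Cramer's rule,
$$\nu(S)\langle B_S^{-1}e,e\rangle=\nu_e(S)\langle Y^{-1}e,e\rangle\qquad\text{whenever }\nu(S)>0. \tag{6}$$
Summation over $S$ gives Eq.(3).

Since $\Pi-\Pi_e$ is a projection of rank one, we have $\Gamma_e\le\Gamma$ and $\mathrm{tr}(\Gamma-\Gamma_e)\le1$. Comparing ordered eigenvalues, we can couple the two Bernoulli sums so that their mean absolute difference is at most one. Hence $\mathrm E_{\nu_e}(M-|S|)_+\le\mathrm E_\nu(M-|S|)_++1$. Multiplying Eq.(6) by $(M-|S|)_+$ and summing over $S$ and an orthonormal basis gives Eq.(5). (Q.E.D.)

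**(Proof of Theorem 4)**

Split each $Mw_i$ into $\lfloor Mw_i\rfloor$ items of mass one and, if needed, one item of fractional mass. Each item carries the vector $v_i$. Index the items by $j$ and call their masses $\pi_j$. Then $\sum_j\pi_j=M$, and at most $d$ masses are less than one. Define
$$\omega_j=\frac{1-\ell}{1-\ell\pi_j},\qquad p_j=\omega_j\pi_j,\qquad Y_s=\sum_j\pi_j\omega_j^s\,v_jv_j^*,\qquad \beta=\frac{\Lambda}{M(M-\Lambda)} .$$
We have $Y_0=I$, $1-\ell\le\omega_j\le1$ and $1-\omega_j=\ell(1-p_j)$. The block operators $\begin{pmatrix}Y_{s-1}&Y_s\\Y_s&Y_{s+1}\end{pmatrix}$ are positive semidefinite, so their Schur complements give
$$Y_1^{-1}\le Y_{-1},\qquad Y_1^2\le Y_2 .$$

Draw $S$ as in Lemma 6, where $Y=Y_1$. Eqs.(1) and (3) yield
$$\mathrm E\rho(S)\le\mathrm{tr}(TY_{-1})=\frac1M\sum_j\pi_j\Bigl(1+\frac{\ell(1-\pi_j)}{1-\ell}\Bigr)\le1+\frac{\beta d}4 . \tag{7}$$
Eqs.(1) and (4) yield
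$$\mathrm E|S|-\sum_jp_j=\frac{\mathrm{tr}\bigl(Y_1^{-1}(Y_1-Y_2)\bigr)}{\ell}\le\frac{\mathrm{tr}(I-Y_1)}{\ell}\le\sum_j(\pi_j-p_j).$$
Hence $\mathrm E|S|\le M$.

It remains to obtain exactly $M$ points. Put $\mu_+=\mathrm E(|S|-M)_+$ and $\mu_-=\mathrm E(M-|S|)_+$. Then
$$\mu_+\le\mu_-,\qquad \mu_+\le\tfrac12\sqrt{\mathrm{Var}\,|S|}\le\sqrt d/4 .$$
Apply Lemma 5, using in part (ii) the inequality
$$\frac{\rho^2}{M+\mathrm{tr}\,B_S^{-1}}\ge\frac{2\rho-1}{M}-\frac{\mathrm{tr}\,B_S^{-1}}{M^2}.$$
Since $\mathrm{tr}\,Y_1^{-1}\le N/(1-\ell)\le\beta M^2$, Eq.(5) gives
$$\mathrm E\rho(S)\ge\rho-\frac{\rho}{M-N}\,\mu_++\Bigl(\frac{2\rho-1}M-\beta\Bigr)\mu_--\beta .$$
The coefficient of $\mu_-$ is nonnegative because $\beta\le1/M$, so we may replace $\mu_-$ by $\mu_+$. Moreover, $M\ge2N$ and $\rho\ge1$ imply
$$\frac\rho{M-N}-\frac{2\rho-1}M\le\frac N{M(M-N)}\le\beta .$$
Together with Eq.(7), this gives
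$$\rho-1\le\beta\Bigl(\frac d4+2\mu_++1\Bigr)\le\frac\beta4(\sqrt d+2)^2 .$$
(Q.E.D.)

**(Proof of Theorem 3(a))**

For $M\ge2N$, combine Eq.(2) and Theorem 4 with $\Lambda=N$ and $d\le N^2$. For $M<2N$ we have $(N+2)^2\ge8N>4M$, so Eq.(2) suffices. (Q.E.D.)

### 3.2 Mechanism of the improvement

For a balanced model, Eq.(7) charges about $N/M^2$ for each unit of the rounding variance $\sum_j\pi_j(1-\pi_j)$. This variance is at most $M$, which corresponds to the known rate $N/M$. It is also at most $d/4$, which gives the new rate. The determinant suppresses nearly singular designs, but it also enlarges $S$. The factors $\omega_j$ compensate for this enlargement while leaving the items of mass one untouched.

## 4 Optimality of the bound

Let $u_1,\dots,u_n$ be unit vectors in $\mathbb C^N$ and put $P_i=u_iu_i^*$. Suppose that $I$ is a nonnegative combination of the $P_i$. Then $f(i)=\langle f,u_i\rangle$ defines a balanced model on $\{1,\dots,n\}$ with $\kappa=1$, and we also call the vectors balanced.

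In this section $\ell=N/M$. If the point $i$ is sampled $m_i$ times, then $B=\ell\sum_im_iP_i$ has trace $N$, and
$$\frac{J_0}{J^*}-1=\frac{\mathrm{tr}\,B^{-1}}N-1=\frac{F(B)}N,\qquad F(B)=\mathrm{tr}(B+B^{-1}-2I). \tag{8}$$
The quantity $F(B)$ is the sum of $(\lambda-1)^2/\lambda$ over the eigenvalues of $B$. It is nonnegative and additive over orthogonal sums, and
$$F(B)\ge\frac{\|B-I\|_2^2}{1+\|B-I\|_2}. \tag{9}$$

### 4.1 Many samples

We start from the equiangular frames of Singer difference sets, which Bartel [2] used for lower bounds on weighted discretization. A linear change of variables, of the kind used by Forster [7], makes the ideal multiplicities half-integers.

**Lemma 7** *Let $k-1$ be $1$ or a prime, and let $0<k\ell\le1/32$. There are balanced unit vectors in $\mathbb C^k$ such that all nonnegative integers $m_i$ satisfy*
$$F\Bigl(\ell\sum_im_iP_i\Bigr)\ge\tfrac14(1-17k\ell)\,\ell^2(k-1)^2 .$$

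**Proof.** Put $n=k^2-k+1$. By [15], there is a $k$-element set $\Omega\subset\mathbb Z_n$ in which every nonzero residue occurs exactly once as a difference. For $k=2$, take $\{0,1\}$. Let
$$\varphi_j=k^{-1/2}\bigl(e^{2\pi\sqrt{-1}\,j\omega/n}\bigr)_{\omega\in\Omega},\qquad\Phi_j=\varphi_j\varphi_j^* .$$
Orthogonality of characters gives
$$\sum_j\Phi_j=\frac nkI,\qquad\mathrm{tr}(\Phi_i\Phi_j)=\frac{k-1}{k^2}+\frac n{k^2}\delta_{ij}. \tag{10}$$

Put $\bar a=k/(n\ell)$. Choose $a_1,\dots,a_{n-1}\in\mathbb Z+\frac12$ successively so that all partial sums of $a_i-\bar a$ lie in $[-\frac12,\frac12]$. Choose $a_n$ so that $\sum_ia_i=n\bar a$. Then $y_i=a_i/\bar a-1$ satisfies $\sum_iy_i=0$ and $|y_i|\le1/\bar a\le k\ell$.

Let $\xi=4k\ell\le1/8$ and $\mathcal C=\{x\in\mathbb R^n:\sum_ix_i=0,\ |x_i|\le\xi\}$. For $x\in\mathcal C$ define
$$Z=\frac kn\sum_ix_i\Phi_i,\qquad q_i=\langle(I+Z)^{-1}\varphi_i,\varphi_i\rangle,\qquad g_i(x)=(1+x_i)q_i-1 .$$
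Eq.(10) gives $\|Z\|\le\xi$, $\langle Z\varphi_i,\varphi_i\rangle=x_i/k$ and $\sum_ig_i(x)=0$. From $(I+Z)^{-1}=I-Z+Z^2(I+Z)^{-1}$ we obtain
$$|g_i(x)-(1-1/k)x_i|\le2\xi^2 .$$
Since $2(k\ell+2\xi^2)\le\xi$, the map $x\mapsto x+\frac k{k-1}(y-g(x))$ sends $\mathcal C$ into itself. Brouwer's theorem provides $x\in\mathcal C$ with $g(x)=y$.

For this $x$, let $u_i=q_i^{-1/2}(I+Z)^{-1/2}\varphi_i$. These are unit vectors. Since $\ell a_i/q_i=\frac kn(1+x_i)$, we have $\ell\sum_ia_iP_i=I$, so they are balanced.

Now $|m_i-a_i|\ge\frac12$ for $i<n$, and $q_i\le1/(1-\xi)$. For $B=\ell\sum_im_iP_i$, Eq.(10) therefore gives
$$\|B-I\|_2\ge\frac{\ell}{1+\xi}\Bigl\|\sum_i\frac{m_i-a_i}{q_i}\Phi_i\Bigr\|_2\ge\ell\,\frac{1-\xi}{1+\xi}\,\frac{\sqrt{n(n-1)}}{2k}\ge(1-8k\ell)\frac{\ell(k-1)}2 .$$
The right-hand side of Eq.(9) increases with $\|B-I\|_2$, and the claim follows. (Q.E.D.)

**(Proof of Theorem 3(b) and (c))**

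Take the orthogonal sum of $\lfloor N/k\rfloor$ copies of the system in Lemma 7, together with an orthonormal basis of the remaining dimensions. This system is balanced, and Eq.(8) gives
$$\Delta(N,M)\ge\frac{\lfloor N/k\rfloor}{4N}(1-17k\ell)\,\ell^2(k-1)^2 . \tag{11}$$

For (c), let $k-1$ be the largest prime below $N$. Then $k/N\to1$ and $k\ell\to0$, so Eq.(11) matches part (a).

For (b), suppose first that $M\ge64N$, and put $k_0=\min\{N,1/(32\ell)\}\ge2$. Bertrand's postulate gives an admissible $k\le k_0$ with $k-1\ge k_0/3$. The right-hand side of Eq.(11) is then at least $5\ell^2k_0/512$, which has the required order.

For $2N\le M<64N$, use the vectors $(1,\zeta)/\sqrt2$ in $\mathbb C^2$ with $\zeta=1,\ \sqrt{-1},\ -(1+\sqrt{-1})/\sqrt2$. The weights $1,1,\sqrt2$ show that they are balanced, but no integer multiplicities give $B=I$. Since $F(B)\ge\mathrm{tr}\,B-4$, only finitely many multiplicity vectors can give $F(B)\le1$ with $\ell\in[1/64,1/2]$. By compactness, $F(B)$ is bounded below on this range by a positive absolute constant. An orthogonal sum of $\lfloor N/2\rfloor$ copies, completed as before, proves (b). (Q.E.D.)

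### 4.2 Few samples

Here $u_1,\dots,u_n$ are independent and uniform on the unit sphere of $\mathbb C^N$, with $n=10N^2$.

**Lemma 8** *These vectors are balanced with probability tending to one.*

**Proof.** Let $Y\neq0$ be self-adjoint with trace zero. In an eigenbasis of $Y$, the squared moduli of the coordinates of $u_i$ are uniform on a simplex. Grünbaum's theorem [8] states that a half-space bounded by a hyperplane through the centroid of a convex body contains at least $1/e$ of its volume. Hence each sign of $\langle Yu_i,u_i\rangle$ has probability at most $1-1/e$, and the value zero has probability zero.

The operators $P_i-I/N$ are thus almost surely in general linear position in a space of dimension $N^2-1$. If their convex hull misses zero, their cone has a facet spanned by $N^2-2$ of them, with all others on one side. The probability of this event is at most
$$2\binom n{N^2-2}(1-1/e)^{9N^2}\le2\bigl(10e\,(1-1/e)^9\bigr)^{N^2}\to0 .$$
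(Q.E.D.)

To exclude all designs at once, we need a tail estimate that is uniform in the multiplicities. We use a moving spectral shift, as in [4, 16].

**Lemma 9** *For $0<\eta<1$ there is a constant $C\ge1$ with the following property for all large $N$. Let $B\ge\eta I$, $\mathrm{tr}\,B^{-1}=N$, $a>0$ and $\alpha=a/(1+a)$. For a uniform unit vector $u$, choose $\delta$ so that $B'=B+auu^*-\delta I$ is positive definite with $\mathrm{tr}\,B'^{-1}=N$. Then, for $0<t\le1/C$,*
$$\mathrm E\exp\Bigl(-\frac{tN}\alpha\bigl(F(B')-F(B)\bigr)\Bigr)\le C\exp\bigl(-tNa+Ct^2F(B)\bigr).$$

**Proof.** Implied constants depend only on $\eta$. Put
$$R=B^{-1},\quad R_+=(B+auu^*)^{-1},\quad q=\langle Ru,u\rangle,\quad r=\langle R^2u,u\rangle,\quad\bar r=\frac{\mathrm{tr}\,R^2}N\ge1 .$$
Since $r\le q/\eta$ and $q\le1/\eta$,
$$h:=\mathrm{tr}(R-R_+)=\frac{ar}{1+aq}\le\frac\alpha{\eta^2},\qquad\frac h\alpha=r+h(1-q).$$
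Convexity gives $\delta\,\mathrm{tr}\,R_+^2\le h$, and we also have $\mathrm{tr}\,R_+^2\ge N\bar r-2h/\eta$. Hence
$$\frac{N\delta}\alpha\le\frac r{\bar r}+\frac{(1-q)_+}{\eta^2}+O(1/N).$$

The operators $Z_1=R^2/\bar r-I$ and $Z_2=Z_1+\eta^{-2}(I-R)$ have trace zero. Since $F(B')-F(B)=a-N\delta$ and $a/\alpha=1+a$,
$$-\frac{tN}\alpha\bigl(F(B')-F(B)\bigr)\le-tNa+tN\max_{i=1,2}\langle Z_iu,u\rangle+O(t).$$
We have $\|Z_i\|=O(1)$. Moreover,
$$\|Z_1\|_2\le\|R^2-I\|_2\le(1+\eta^{-1})\|R-I\|_2,\qquad\|R-I\|_2^2\le F(B)/\eta ,$$
so $\|Z_i\|_2^2=O(F(B))$. Bound the exponential of the maximum by the sum of the two exponentials, and apply Eq.(13) of the Appendix to $tZ_1$ and $tZ_2$. (Q.E.D.)

**(Proof of Theorem 3(d))**

The upper bound is part (a). Passing to subsequences, we may assume that either $\ell\le\ell_0<1$ or $\ell\to1$.

*Case 1: $\ell\le\ell_0$.* Fix a small $\eta>0$ and put
$$\gamma=\frac{2\eta}{1-\ell_0},\qquad\lambda=(1-\gamma)\ell,\qquad\theta=\frac{1-\eta}{1-\lambda},\qquad\alpha=\frac{\theta\ell}{1+\theta\ell}.$$
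Since $\alpha\ge(1-\eta)\ell/(1+\gamma\ell)$ and $(1-\gamma)(1+\gamma\ell)\le1-2\eta$, we have
$$\theta+\eta-1=\theta\lambda,\qquad\lambda\le(1-\eta)\alpha. \tag{12}$$

Fix a design, and relabel its distinct points so that $m_1\ge\dots\ge m_b\ge1$. Put
$$a_k=\theta\ell m_k,\qquad\alpha_k=\frac{a_k}{1+a_k},\qquad B_k=\sum_{i\le k}a_iP_i+z_kI,$$
where $z_k$ makes $B_k$ positive definite with $\mathrm{tr}\,B_k^{-1}=N$. Then $z_0=1$, the $z_k$ decrease, and $\sum_ka_k=\theta N$.

Set $\Xi_0=0$. If $z_{k-1}\ge\eta$, let $\Xi_k=F(B_k)$. Otherwise let $\Xi_k=\Xi_{k-1}+a_k$. All $\Xi_k$ are nonnegative. If $z_b<\eta$ and $k$ is the first index with $z_k<\eta$, then
$$\Xi_b=(\theta+z_k-1)N<\theta\lambda N .$$

Take $C$ from Lemma 9, and set
$$t=\frac{\eta(1-\ell_0)}{4C},\qquad s_0=0,\qquad s_k=\frac{tN}{\alpha_k}+4Ct^2k,\qquad t_k=\frac{s_k\alpha_k}N .$$
The ordering gives $k\alpha_k\le ka_k\le\theta N\le N/(1-\ell_0)$. Hence $t\le t_k\le(1+\eta)t\le1/C$ and $s_k-Ct_k^2\ge s_{k-1}$.

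Condition on $u_1,\dots,u_{k-1}$. If $z_{k-1}\ge\eta$, Lemma 9 with the parameter $t_k$ gives
$$\mathrm E\bigl[e^{-s_k\Xi_k}\mid u_1,\dots,u_{k-1}\bigr]\le Ce^{-tNa_k}e^{-s_{k-1}\Xi_{k-1}} .$$
If $z_{k-1}<\eta$, the same inequality holds because $s_k\ge\max\{tN,s_{k-1}\}$. Therefore $\mathrm E\,e^{-s_b\Xi_b}\le C^Me^{-t\theta N^2}$. Since $s_b\le(1+\eta)tN/\alpha$, Markov's inequality and Eq.(12) yield
$$\Pr(z_b<\eta)\le C^M\exp(-t\theta\eta^2N^2).$$

There are at most $(e(n+M)/M)^M=e^{o(N^2)}$ designs, and $C^M=e^{o(N^2)}$. With probability tending to one, the model is therefore balanced and every design has $z_b\ge\eta$. For the operator $B$ of Eq.(8), this gives $\mathrm{tr}(\theta B+\eta I)^{-1}\ge N$.

Applying $(\theta+\eta)^2/(\theta x+\eta)\le\theta/x+\eta$ to the eigenvalues $x$ of $B$, we obtain
$$\frac{\mathrm{tr}\,B^{-1}}N-1\ge\frac{(\theta+\eta)(\theta+\eta-1)}\theta\ge\theta\lambda=(1-\eta)\frac\lambda{1-\lambda}.$$
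As $\eta\to0$, the ratio of the last expression to $\ell/(1-\ell)=N/(M-N)$ tends to one, uniformly in $\ell\le\ell_0$.

*Case 2: $\ell\to1$.* Put $k=M-N=o(N)$ and fix $\eta\in(0,1)$. Write $u_i=g_i/\|g_i\|$ with standard complex Gaussian vectors $g_i$. With probability tending to one, $\|g_i\|^2\ge(1-\eta)N$ for all $i$.

A design with finite error has at least $N$ distinct points, so at most $k$ points are repeated. For each such design, fix $k$ of its points including all repeated ones. Compress $B$ to the orthogonal complement of these $k$ vectors. At most $N$ points remain, each with multiplicity one, and we add unused points to make exactly $N$.

Let $W$ be the sum of the compressions of $g_ig_i^*$ over these $N$ points. It is a Wishart matrix of dimension $N-k$ with $N$ degrees of freedom. The compression of $B$ is at most $W/((1-\eta)M)$, so
$$\mathrm{tr}\,B^{-1}\ge(1-\eta)M\,\mathrm{tr}\,W^{-1}.$$
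There are $e^{O(N\log N)}=e^{o(k^2)}$ designs. By Eq.(14) of the Appendix, with probability tending to one all of them have $\mathrm{tr}\,W^{-1}\ge(1-\eta)(N-k)/k$. Lemma 8 and Eq.(8) now give
$$\Delta(N,M)\ge(1-\eta)^2\frac{N-k}k-1 .$$
Since $N/k\to\infty$ and $\eta$ is arbitrary, the claim follows. (Q.E.D.)

## 5 Trigonometric polynomial space

Let $H$ be spanned by the exponentials with frequencies in an $N$-element set $\Omega\subset\mathbb Z^L$, with the normalized $L^2$ norm. Suppose that the sample points must lie in a closed subgroup $D$ of the torus on which these exponentials are distinct. Then $H$ is balanced with $\kappa=N$, and $d\le|\Omega-\Omega|$. Theorem 4 gives the following.

**Corollary 10** *For every $M\ge2N$ there are $M$ points in $D$ with*
$$J_0\le\frac{\sigma^2N}M\Bigl(1+\frac{N\,(\sqrt{|\Omega-\Omega|}+2)^2}{4M(M-N)}\Bigr).$$

For the consecutive frequencies treated in [12], the excess is $O(N^2/M^2)$ on every equally spaced grid of at least $N$ points. This holds even when the grid contains none of the optimal sets of [12, Theorems 19 and 20].

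The factor $1/4$ is optimal already in this class. Let $\Omega$ be a Singer set, let $D$ be the grid of $n=N^2-N+1$ points, and let $M\equiv(n+1)/2\pmod n$. Every multiplicity differs from $M/n$ by at least $(n-1)/(2n)$, so Eq.(10) gives $\|B-I\|_2\ge\ell(N-1)/2$. By Eq.(9), the excess is at least $(1-o(1))N^3/(4M^2)$ as $N\to\infty$ and $M/N^2\to\infty$. On the whole torus, by contrast, Kane's theorem on designs [9, Theorem 10] gives zero excess for $M>(d-1)(d-2)$.

## 6 Conclusion

We bounded the attainable generalization error without assuming that a tight frame of sample points exists. For balanced models and $M\ge2N$, the worst-case relative excess over the value of [12] has order $\min\{N/M,N^3/M^2\}$. It is asymptotic to $N/(M-N)$ below the transition at $N^2$ samples, and to $N^3/(4M^2)$ above it. We have not determined the sharp constant for $M\asymp N^2$, or the order for $M-N=O(\sqrt{N\log N})$.

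## Appendix: Two probabilistic estimates

Both estimates follow from standard Gaussian arguments, which we include for completeness.

**Quadratic forms.** Let $u$ be uniform on the unit sphere of $\mathbb C^N$. If $Z$ is self-adjoint with trace zero and $\|Z\|\le1/2$, then
$$\mathrm E\exp\bigl(N\langle Zu,u\rangle\bigr)\le\exp\|Z\|_2^2. \tag{13}$$
Indeed, write $u=g/\|g\|$ with $g$ standard complex Gaussian. Since $\mathrm E[\langle Zg,g\rangle\mid u]=N\langle Zu,u\rangle$, Jensen's inequality bounds the left-hand side by $\det(I-Z)^{-1}$. Now use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

**Inverse Wishart matrices.** Let $W=\sum_{i=1}^{q+k}g_ig_i^*$, where $k\ge2$ and the $g_i$ are independent standard Gaussian vectors in $\mathbb C^q$. Then, for $0<\eta<1$,
$$\Pr\Bigl(\mathrm{tr}\,W^{-1}\le(1-\eta)\frac qk\Bigr)\le\exp\Bigl(-\frac{\eta^2q(k^2-1)}{2(q+k)}\Bigr). \tag{14}$$

To see this, put $\tau_j=\mathrm{tr}\,W^{-j}$. For $s>0$, let $\mathrm E_s$ refer to the density proportional to $(\det W)^k\exp(-\mathrm{tr}\,W-s\tau_1)$. This is the Wishart density tilted by $e^{-s\tau_1}$, and it vanishes to all orders on singular matrices. The vector fields $I$, $W^{-1}$ and $\tau_1I$ have divergences $0$, $-\tau_1^2$ and $-\tau_2$. Integration by parts gives
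$$\begin{aligned}
\mathrm E_s[k\tau_1+s\tau_2]&=q,\\
\mathrm E_s[k\tau_2+s\tau_3]&=\mathrm E_s[\tau_1^2+\tau_1],\\
\mathrm E_s[k\tau_1^2+s\tau_1\tau_2]&=\mathrm E_s[q\tau_1+\tau_2].
\end{aligned}$$
Dropping the nonnegative terms with the factor $s$ and combining the three relations, we get $(k^2-1)\mathrm E_s\tau_2\le q(q+k)/k$. The first relation then gives
$$\mathrm E_s\tau_1\ge\frac qk-sv,\qquad v=\frac{q(q+k)}{k^2(k^2-1)} .$$
Integration in $s$ yields $\log\mathrm E\,e^{-s\tau_1}\le-sq/k+s^2v/2$. Markov's inequality with $s=\eta q/(kv)$ proves Eq.(14).
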